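\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PN}{\mathbb{P}_N}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Multiple Robustness and Efficiency for\\[1mm]
Empirical Likelihood Weighted Estimation of\\[1mm]
Average Treatment Effects}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The empirical likelihood weighted (ELW) estimator of Tan, Wen, Liang and Yan
estimates the average treatment effect (ATE) in randomized clinical trials
(RCTs) with outcomes missing at random (MAR). It is consistent when each arm
has one correct working model, and semiparametric efficient when each arm has
both a correct propensity score model and a correct outcome model. In this
paper, we derive these results, together with the influence function, from a
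single finite-sample identity. The identity writes the estimator in each arm as
an augmented inverse probability weighted estimator, in which any positive
linear combination of the working models may serve as the propensity score. The
Lagrange multiplier is never expanded, and one argument covers correct
propensity score models, correct outcome models and complete data. The same
argument shows that the weights exist. An example shows that the stability
condition customarily imposed when all propensity score models are wrong cannot
be omitted.
\end{abstract}

\section{Introduction}

Baseline covariates serve two purposes in an RCT: they make the estimate of the
ATE more precise, and they correct the bias caused by missing outcomes. Tan et
al.\ \cite{tan} achieve both with the empirical likelihood (EL) method
\cite{owen}. They weight the complete cases of each arm so that every fitted
working model has the same mean as in the whole trial. Their main result
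(Theorems 5--8 of \cite{tan}) is that the resulting ELW estimator is multiply
robust, has an explicit influence function, and attains the semiparametric
efficiency bound. Their Theorems 1--4 are special cases.

The construction goes back to Qin and Zhang \cite{qz}, and the method of proof,
which Tan et al.\ follow, to Han and Wang \cite{hw}. When a propensity score
model is correct, that method sets up a second, biased-sampling EL problem and
matches its multiplier with the original one. It expands the multiplier equation
in the multiplier and in the parameters of all working models, solves it, and
substitutes the solution into an expansion of the estimator. Efficiency is then
obtained by simplifying the influence function. A separate argument handles a
correct outcome model. Chan and Yam \cite{cy} also treat the two kinds of model
separately for a wider class of calibration estimators. Linearizing the
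multiplier remains the starting point in the recent work of Lou et al.\
\cite{lou} on EL in randomized experiments.

In this article, we replace these steps by one deterministic lemma. The
reciprocals of the EL weights lie in the span of the working models. Comparing
them with any other positive function $a$ in that span shows that the estimator
is \emph{exactly} an augmented inverse probability weighted (AIPW) estimator
\cite{rrz} with propensity score $a$. The EL weights enter only through a least
squares coefficient. That coefficient multiplies a term of order $N^{-1/2}$, so
its consistency is all we need. The bias of the AIPW estimator is the mean of a
product of two factors. Multiple robustness holds because one factor vanishes,
and efficiency because both do. The analysis of the estimator uses only the mean
value theorem, dominated convergence, the law of large numbers and the central
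limit theorem.

Several ingredients are borrowed. The inequality that ends the proof of our
lemma is Owen's bound on the multiplier \cite[Chapter 11]{owen}. Exact
rearrangements of the EL equations in terms of EL-weighted second moments are
known for moment condition models; see Newey and Smith \cite{ns} and Antoine et
al.\ \cite{abr}. The importance of having the propensity score among the
constraints is the insight of \cite{qz,hw}. The asymptotic equivalence of
calibration and regression estimators is due to Deville and S\"arndal \cite{ds},
whose linear weights we use to prove feasibility; Kwon et al.\ \cite{kkq} give a
version for generalized entropies. Li et al.\ \cite{lgl} showed that multiply
robust estimators are doubly robust estimators built from combinations of the
working models. Our contribution is to apply the exact rearrangement around a
\emph{freely chosen} member of the span, and to obtain all the theorems from it
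at once.

In Section \ref{sec:main}, we define the estimator and state the conditions and
the theorems. Section \ref{sec:opt} contains the lemma and the expansion it
yields. In Section \ref{sec:ex}, we examine one of the conditions by means of an
example, which the proofs do not use. Section \ref{sec:concl} concludes. The
remaining proofs are given in full in the supplementary material at the end of
this paper.

\section{Methodology and Main Results}
\label{sec:main}

Section \ref{sec:mis} recalls the estimator and Section \ref{sec:cond} lists the
regularity conditions. The theorems are stated in Section \ref{sec:mr} and
specialized to complete data in Section \ref{sec:nomis}.

\subsection{RCTs with missing outcomes}
\label{sec:mis}

Let $X$ be the covariates and $Y_0,Y_1$ the potential outcomes, with finite
means $\mu_0,\mu_1$. The target is $\theta=\mu_1-\mu_0$. The assignment
$W\in\{0,1\}$ is independent of $(X,Y_0,Y_1)$, and $\delta_w=P(W=w)>0$. The
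outcome $Y=Y_W$ is observed when $R=1$. Under MAR, $R$ and $Y$ are independent
given $(X,W)$. We observe $N$ independent copies of $(X,W,R,RY)$ and write $\PN$
for the sample average. Put
\[
\pi_w(x)=P(R=1\mid W=w,X=x)>0,\qquad m_w(x)=E(Y\mid W=w,X=x).
\]
Let $A_w=1\{W=w\}R$ indicate a complete case of arm $w$, and let
$e_w=\delta_w\pi_w$. Randomization and MAR give
\begin{equation}\label{eq:cond}
E(A_w\mid X)=e_w(X),\qquad E(A_wY\mid X)=e_w(X)m_w(X),\qquad E\{m_w(X)\}=\mu_w .
\end{equation}
The two arms are weighted separately, so we drop the index $w$ when discussing
one arm.

Let $u(x;\gamma)$ be the vector whose first coordinate is $1$ and whose other
coordinates are all the working models of the arm, both for $\pi$ and for $m$.
Working models for $\pi$ take values in $(0,1)$. The vector $\gamma$ collects
all their parameters, and its estimator $\hat\gamma$ has limit $\gamma_*$. A
model is \emph{correctly specified} if at $\gamma_*$ it equals $\pi$ or $m$,
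respectively. The weights $\hat p_i$ solve the problem
\begin{equation}\label{eq:el}
\text{maximize }\prod_{i:A_i=1}p_i\quad\text{subject to}\quad p_i\ge0,\quad
\sum_{i:A_i=1}p_i\,u(X_i;\hat\gamma)=\PN u(X;\hat\gamma).
\end{equation}
The first coordinate of the constraint says that the weights sum to one. With
$\hat\mu=\sum_{i:A_i=1}\hat p_iY_i$ computed in each arm, the ELW estimator of
\cite{tan} is $\hat\theta_{\rm mr}=\hat\mu_1-\hat\mu_0$.

\subsection{Regularity conditions}
\label{sec:cond}

Tan et al.\ place their regularity conditions and proofs in a supplement that
was not available to us, so we state the conditions explicitly. They are imposed
in each arm. A dot denotes the Jacobian with respect to $\gamma$, and a function
written without its parameter is evaluated at $\gamma_*$.

\begin{itemize}
\item[(C1)] $\hat\gamma-\gamma_*=O_p(N^{-1/2})$, and no nontrivial linear
combination of the coordinates of $u(X;\gamma_*)$ vanishes almost surely.
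\item[(C2)] There are a vector $\lambda_*$ and a ball $\Gamma$ centered at
$\gamma_*$ such that $a(X;\gamma)=\lambda_*^\top u(X;\gamma)$ is positive for
$\gamma\in\Gamma$, and $E\{(A/a-1)u\}=0$.
\item[(C3)] The vector $\xi(\gamma)$ that stacks $u(X;\gamma)$,
$Au(X;\gamma)/a(X;\gamma)$ and $AY/a(X;\gamma)$ is continuously differentiable
on $\Gamma$, and $E\sup_{\gamma\in\Gamma}\{|\xi(\gamma)|^2+|\dot\xi(\gamma)|\}<\infty$.
\end{itemize}

The rate in (C1) is the usual one for possibly misspecified parametric models
\cite{white}. The second part of (C1) is what makes the inverse matrices in the
statements of \cite{tan} exist. For smooth working models, (C3) holds if $a$ is
bounded away from zero and $Y$, $\sup_\Gamma|u|$ and $\sup_\Gamma|\dot u|$ are
square integrable.

\emph{Condition (C2) is automatic when a propensity score model is correct.} In
that case we call the model $\pi^1_w(x;\alpha)$ and always take
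\begin{equation}\label{eq:a}
a(x;\gamma)=\delta_w\,\pi^1_w(x;\alpha).
\end{equation}
Then $a=e$ at $\gamma_*$, and (C2) follows from \eqref{eq:cond}.

When all propensity score models are wrong, (C2) says that the population
version of the Lagrange multiplier exists. Earlier proofs take the multiplier to
converge and pass to the limit in the weighted averages; see \cite{hw} and
\cite[Section 4]{cy}. That assumption implies (C2), in the following precise
sense. Suppose $1/(N\hat p_i)=\hat\lambda^\top u(X_i;\hat\gamma)$ with
$\hat\lambda\to\lambda_*$ in probability, and suppose the denominators
$\lambda^\top u(X;\gamma)$ are positive for
$|\lambda-\lambda_*|\le2\varepsilon$ and $\gamma\in\Gamma$. Positivity at
$\lambda-\varepsilon u/|u|$ gives $\lambda^\top u\ge\varepsilon|u|$ for
$|\lambda-\lambda_*|\le\varepsilon$, so $Au/\lambda^\top u$ is bounded there.
For continuous $u$ with an integrable envelope, the constraint in \eqref{eq:el}
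then converges to the equation in (C2). Section \ref{sec:ex} shows that
consistency can fail without a condition of this kind.

\subsection{Multiple robustness and efficiency}
\label{sec:mr}

The following four theorems are Theorems 5--8 of \cite{tan}, in the same order.
The first also asserts existence of the weights and a rate of convergence.

\begin{thm}\label{thm:mr}
Assume (C1)--(C3). Then the weights exist and are unique with probability
tending to one. If each arm $w$ has a correctly specified model for $\pi_w$ or
for $m_w$, then $\hat\theta_{\rm mr}-\theta=O_p(N^{-1/2})$. In particular,
$\hat\theta_{\rm mr}$ is consistent.
\end{thm}

With one working model of each kind, this is the double robustness in Theorem 4
of \cite{tan}.

For the asymptotic distribution, let $U_w$ be $u_w-E(u_w)$ with its first
coordinate removed. Following \cite{hw}, put
$L_w=E\{(m_w-\mu_w)U_w/\pi_w\}$ and $G_w=E(U_wU_w^\top/\pi_w)$. Define
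\[
Z_w=\frac{A_w}{e_w}(Y-\mu_w)-\frac{A_w-e_w}{e_w}\,L_w^\top G_w^{-1}U_w,\qquad
s_w=1\{W=w\}\,\frac{R-\pi_w}{\pi_w(1-\pi_w)}\,\frac{\partial\pi^1_w}{\partial\alpha}.
\]
Thus $s_w$ is the binomial score of the model $\pi^1_w$.

\begin{thm}\label{thm:if}
Assume (C1)--(C3). Suppose that in each arm $\pi^1_w(x;\alpha)$ is correctly
specified, and that its maximum likelihood estimator has the usual expansion
$\hat\alpha_w-\alpha_{w*}=\{E(s_ws_w^\top)\}^{-1}\PN s_w+o_p(N^{-1/2})$. Then
$\hat\theta_{\rm mr}-\theta=\PN\varphi+o_p(N^{-1/2})$, where
\[
\varphi=\varphi_1-\varphi_0,\qquad
\varphi_w=Z_w-E(Z_ws_w^\top)\{E(s_ws_w^\top)\}^{-1}s_w .
\]
Hence $N^{1/2}(\hat\theta_{\rm mr}-\theta)$ converges in distribution to the
normal law with mean $0$ and variance ${\rm var}(\varphi)$.
\end{thm}

In the notation of \cite{tan}, $s_w=1\{W=w\}S_w$ and
$E(s_ws_w^\top)=\delta_wE(S_w^{\otimes2})$, so $\varphi_1$ is the expression
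printed there. In the control arm we have corrected two misprints. The second
term of $Z_0$ needs $1-W$ and $1-\delta$ in place of $W$ and $\delta$, and the
score term enters $\varphi$ with a plus sign. Both corrections are forced,
because exchanging the arms must turn $\varphi$ into $-\varphi$.

\begin{thm}\label{thm:bound}
If it is square integrable, the function
\[
\varphi_{\rm opt}=\frac{A_1}{e_1}(Y-m_1)-\frac{A_0}{e_0}(Y-m_0)+m_1-m_0-\theta
\]
is the efficient influence function for $\theta$. The semiparametric efficiency
bound is therefore ${\rm var}(\varphi_{\rm opt})$.
\end{thm}

\begin{thm}\label{thm:eff}
Assume (C1)--(C3). If each arm $w$ has correctly specified models for both
$\pi_w$ and $m_w$, then
$\hat\theta_{\rm mr}-\theta=\PN\varphi_{\rm opt}+o_p(N^{-1/2})$, and
$\hat\theta_{\rm mr}$ attains the semiparametric efficiency bound.
\end{thm}

\subsection{RCTs without missing outcomes}
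\label{sec:nomis}

If $R\equiv1$, the first coordinate of $u$ is a correct propensity score model
with no parameter, and \eqref{eq:a} becomes $a=\delta_w$. The proofs apply
unchanged, with the score terms absent, and give Theorems 1--3 of \cite{tan}.
The influence function is $Z_1-Z_0$, and $L_w,G_w$ are the $C_w,D_w$ of that
paper. (The last term in its Theorem 2 should carry a minus sign, as it does in
the efficient influence function displayed after that theorem.)

\section{Optimization Details}
\label{sec:opt}

In Section \ref{sec:id}, we study problem \eqref{eq:el} for a fixed data set. In
Section \ref{sec:lin}, we state the resulting expansion.

\subsection{Convex hull constraint and an exact identity}
\label{sec:id}

In this subsection, sums and maxima run over the complete cases of one arm.
Write $u_i=u(X_i;\hat\gamma)$ and $\bar u=\PN u(X;\hat\gamma)$. Let $\lambda$ be
any vector such that $a_i=\lambda^\top u_i>0$ on the complete cases, and put
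\[
v_i=\frac{u_i}{a_i},\qquad H=\frac1N\sum v_iv_i^\top,\qquad
\Delta=\frac1N\sum v_i-\bar u .
\]
The vector $\Delta$ is the amount by which the inverse probability weights
$1/(Na_i)$ violate the constraint.

\begin{lem}\label{lem}
Suppose that $H$ is invertible and $\eta=\|H^{-1}\|\,|\Delta|\max|v_i|<1$. Then
\eqref{eq:el} has a unique solution. The ratios $c_i=N\hat p_ia_i$ are positive
and satisfy $\max|1/c_i-1|\le\eta/(1-\eta)$. Moreover,
\begin{equation}\label{eq:id}
\hat\mu=\frac1N\sum\frac{Y_i}{a_i}-\hat b^\top\Delta,\qquad\text{where}\quad
\hat b=\Big(\sum c_iv_iv_i^\top\Big)^{-1}\sum c_iv_i\frac{Y_i}{a_i}.
\end{equation}
\end{lem}

\begin{proof}
The weights $p_i=(1-v_i^\top H^{-1}\Delta)/(Na_i)$ satisfy the constraint, and
they are positive because $\eta<1$. The feasible set is compact and convex, so a
maximizer exists. It is positive, and it is unique by strict concavity of
$\sum\log p_i$. The Lagrange condition says that
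$1/(N\hat p_i)=(\lambda+t)^\top u_i$ for some vector $t$. Thus
$1/c_i=1+v_i^\top t$, that is,
\[
1-c_i=c_i\,v_i^\top t .
\]
Multiply this equation by $v_i/N$ and sum. Then multiply it by $Y_i/(Na_i)$ and
sum. With $H_c=N^{-1}\sum c_iv_iv_i^\top$, the two results are
\[
\Delta=H_ct,\qquad
\frac1N\sum\frac{Y_i}{a_i}-\hat\mu=\hat b^\top H_ct ,
\]
which prove \eqref{eq:id}. Finally, let $\tau=|t|\max|v_i|$, so that
$|1/c_i-1|\le\tau$. Then $H_c\succeq H/(1+\tau)$, and $\Delta=H_ct$ gives
$\tau\le(1+\tau)\eta$. Hence $\tau\le\eta/(1-\eta)$.
\end{proof}

\subsection{A single expansion}
\label{sec:lin}

Take $\lambda=\lambda_*$. By \eqref{eq:cond}, the population version of $\hat b$
is
\begin{equation}\label{eq:b}
b=\{E(e\,uu^\top/a^2)\}^{-1}E(e\,u\,m/a^2),
\end{equation}
the coefficient of a weighted least squares regression of $m$ on $u$. Let
$r=m-b^\top u$ be the residual of this regression, and define the AIPW function
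\[
\psi(\gamma)=b^\top u(X;\gamma)+\frac{A}{a(X;\gamma)}\{Y-b^\top u(X;\gamma)\}.
\]

\begin{prop}\label{prop:lin}
Assume (C1)--(C3). Whether or not any working model is correct, \eqref{eq:el}
has a unique solution with probability tending to one, and
\begin{equation}\label{eq:lin}
\hat\mu=\PN\psi+E(\dot\psi)(\hat\gamma-\gamma_*)+o_p(N^{-1/2}).
\end{equation}
Here $\psi$ is square integrable, and
\begin{equation}\label{eq:prod}
E(\psi)-\mu=E\Big\{\Big(\frac ea-1\Big)r\Big\},\qquad
E(\dot\psi)=-E\Big\{\Big(\frac ea-1\Big)b^\top\dot u+r\,\frac{e\,\dot a}{a^2}\Big\}.
\end{equation}
\end{prop}

A correct propensity score model makes $e/a-1$ vanish, and a correct outcome
model makes $r$ vanish. Theorems \ref{thm:mr}, \ref{thm:if} and \ref{thm:eff}
are read off from \eqref{eq:prod} in this way.

\section{An Example}
\label{sec:ex}

We show that a correct outcome model does not by itself guarantee consistency,
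even with bounded covariates and response probabilities bounded away from $0$
and $1$. A related instability of EL under misspecification, caused by unbounded
moment functions, was found by Schennach \cite{sch}.

Let $X=(T,B)$, where $T$ and $B$ are independent, $B$ is Bernoulli$(1/2)$, and
$T$ has density proportional to $t\exp(-10t)$ on $(0,1)$. In both arms let
\[
\pi_w(X)=\tfrac13(1+B)\exp\{10(T-1)\},\qquad Y_w=T+\epsilon,
\]
where $\epsilon$ is standard normal and independent of $(X,W,R)$. Thus
$\theta=0$. Each arm uses the logistic regression of $R$ on $B$, which is
misspecified, and the linear regression of $Y$ on $T$, which is correct. These
models are smooth and satisfy (C1).

\begin{prop}\label{prop:ex}
In this example the weights exist with probability tending to one, but
$\hat\theta_{\rm mr}$ is not consistent.
\end{prop}

The reason is that, with probability bounded away from zero, a single subject
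receives weight at least $1/10$. Any valid set of regularity conditions for
Theorems 4 and 5 of \cite{tan} must exclude this behavior, and that is the role
of (C2).

\section{Conclusion}
\label{sec:concl}

We have obtained the multiple robustness, the influence function and the
efficiency of the ELW estimator from the exact identity \eqref{eq:id}. One
quantity, $\eta$, controls both the existence of the weights and their distance
from inverse probability weights. The argument needs no auxiliary EL problem and
no expansion of the multiplier. The expansion \eqref{eq:lin} does not depend on
which model is correct. It therefore also gives asymptotic normality when only
outcome models are correct, provided that $\hat\gamma$ is asymptotically linear.

\section*{Supplementary Material}

\subsection*{S1\quad Proof of Proposition \ref{prop:lin}}

Limits are in probability. We recall two elementary facts.

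(i) If $f(\gamma)$ is a function of one observation that is continuous on
$\Gamma$ and has an integrable envelope, then $\PN f(\tilde\gamma)\to E(f)$
whenever $\tilde\gamma\to\gamma_*$. This follows from the law of large numbers,
since $E\sup_{|\gamma-\gamma_*|\le\varepsilon}|f(\gamma)-f|\to0$ as
$\varepsilon\to0$ by dominated convergence. Applying this to $\dot\xi$, with the
mean value theorem in each coordinate and (C1), gives
\begin{equation}\label{eq:mv}
\PN\xi(\hat\gamma)=\PN\xi+E(\dot\xi)(\hat\gamma-\gamma_*)+o_p(N^{-1/2}).
\end{equation}

(ii) The maximum of $N$ copies of a square integrable variable $V\ge0$ is
$o_p(N^{1/2})$, since $NP(V>\varepsilon N^{1/2})\to0$.

Now apply Lemma \ref{lem} with $\lambda=\lambda_*$. By (i),
$H\to E(e\,uu^\top/a^2)$, which is positive definite by (C1). By \eqref{eq:mv},
(C2) and the central limit theorem, $\Delta=O_p(N^{-1/2})$. By (ii),
$\max|v_i|=o_p(N^{1/2})$. Hence $\eta\to0$. So the solution exists and is unique
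with probability tending to one, and $\max|c_i-1|\to0$.

Replacing each $c_i$ by $1$ changes the two sums in $\hat b$, divided by $N$, by
at most $\max|c_i-1|\,\PN\sup_\Gamma|\xi|^2\to0$. Therefore $\hat b\to b$ by
(i), and the identity \eqref{eq:id} reads
\[
\hat\mu=\PN\psi(\hat\gamma)-(\hat b-b)^\top\Delta=\PN\psi(\hat\gamma)+o_p(N^{-1/2}).
\]
The function $\psi(\gamma)$ is a fixed linear combination of the coordinates of
$\xi(\gamma)$. It is thus square integrable, and \eqref{eq:mv} gives
\eqref{eq:lin}. Finally,
\[
\dot\psi=-(A/a-1)\,b^\top\dot u-A(Y-b^\top u)\,\dot a/a^2 .
\]
Conditioning $\psi$ and $\dot\psi$ on $X$ and using \eqref{eq:cond} gives
\eqref{eq:prod}. \qed

\subsection*{S2\quad Proofs of Theorems \ref{thm:mr} and \ref{thm:eff}}

If a propensity score model is correct, then $a=e$ by \eqref{eq:a}. If an
outcome model is correct, then $m$ is a coordinate of $u$, so $r=0$ by
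\eqref{eq:b}. In either case $E(\psi)=\mu$ by \eqref{eq:prod}, and
\eqref{eq:lin} gives $\hat\mu-\mu=O_p(N^{-1/2})$. This proves Theorem
\ref{thm:mr}.

If both hold, then also $E(\dot\psi)=0$, and $\psi=m+A(Y-m)/e$. Subtracting the
expansions \eqref{eq:lin} of the two arms gives
$\hat\theta_{\rm mr}-\theta=\PN\varphi_{\rm opt}+o_p(N^{-1/2})$, with
$\varphi_{\rm opt}$ square integrable. Together with Theorem \ref{thm:bound},
this proves Theorem \ref{thm:eff}. \qed

\subsection*{S3\quad Proof of Theorem \ref{thm:if}}

Here $a=e=\delta_w\pi$, so the normal equations of \eqref{eq:b} are
$E(ur/\pi)=0$. Since $\pi$ is a coordinate of $u$, they give $E(r)=0$. Hence
$b^\top u=\mu+\ell^\top U$ for some vector $\ell$. They also give
$E(Ur/\pi)=0$, which is $L=G\ell$. Therefore $\psi-\mu=Z$.

Let $d=\partial\log\pi^1/\partial\alpha$. We have $As=Ad$ and $E(s\mid X)=0$, so
\[
E(Zs^\top)=E\{(A/e)(Y-b^\top u)\,d^\top\}=E(r\,d^\top).
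\]
The function $a(x;\gamma)$ in \eqref{eq:a} depends on $\gamma$ only through
$\alpha$, so \eqref{eq:prod} gives
\[
E(\dot\psi)(\hat\gamma-\gamma_*)=-E(r\,d^\top)(\hat\alpha-\alpha_*)
=-E(Zs^\top)(\hat\alpha-\alpha_*).
\]
Substituting this and the expansion of $\hat\alpha$ into \eqref{eq:lin} yields
$\hat\mu_w-\mu_w=\PN\varphi_w+o_p(N^{-1/2})$. Subtract the two arms and apply
the central limit theorem. \qed

\subsection*{S4\quad Proof of Theorem \ref{thm:bound}}

This is the standard tangent space calculation (compare \cite{rrz,hahn}), which
we include for completeness. By definition \cite[Section 25.3]{vdv}, we must
show that $\varphi_{\rm opt}$ represents the derivative of $\theta$ along
submodels, and that it lies in the closed linear span of their scores.

The law of an observation consists of five freely varying factors: the laws of
$X$, of $W$, of $R$ given $(X,W)$, and of $Y$ given $X$ and $A_w=1$ for $w=1,0$.
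Multiply them by $1+\varepsilon h_X$, $1+\varepsilon h_W$, $1+\varepsilon h_R$,
$1+\varepsilon h_1$ and $1+\varepsilon h_0$, respectively, where each function
is bounded and has mean zero under its own factor. The score is
\[
h=h_X+h_W+h_R+A_1h_1+A_0h_0 .
\]
Terms of different kinds are orthogonal, and the closure of these scores in
$L^2$ is the tangent space. Along such a path, $m_w$ becomes
$m_w+\varepsilon E\{(Y-m_w)h_w\mid X,A_w=1\}$. The derivative of
$\theta=E(m_1-m_0)$ at $\varepsilon=0$ is therefore
\[
E\{(m_1-m_0-\theta)h_X\}+E\Big\{\frac{A_1}{e_1}(Y-m_1)h_1\Big\}
-E\Big\{\frac{A_0}{e_0}(Y-m_0)h_0\Big\}=E(\varphi_{\rm opt}h).
\]
Apart from boundedness, $\varphi_{\rm opt}$ itself has the form of $h$, with
$h_X=m_1-m_0-\theta$, $h_1=(Y-m_1)/e_1$, $h_0=-(Y-m_0)/e_0$ and $h_W=h_R=0$.
Truncating and recentering these functions shows that $\varphi_{\rm opt}$ is an
$L^2$ limit of scores. \qed

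\subsection*{S5\quad Proof of Proposition \ref{prop:ex}}

Both fitted slopes have nonzero limits. So, with probability tending to one,
\eqref{eq:el} is the problem with $u=(1,B,T)^\top$, whose solution does not
involve the $\epsilon_i$. This problem has a positive solution with probability
tending to one, because $(E(T),1/2)$ is interior to the unit square and the
complete cases approach all four corners. Both arms are calibrated to $\PN T$.
Given all the $(X_i,W_i,R_i)$, the estimator is therefore normal with mean $0$
and variance at least $\max\hat p_i^{\,2}$, where the $\hat p_i$ are the weights
of the treatment arm.

Split the complete cases of that arm into two strata according to $B$. In each
stratum the $T_i$ are independent with density $2t$. Hence the average of
$1/T_i$ tends to $2$, and the two smallest values satisfy $T_{(1)}\le T_{(2)}/2$
with probability $1/4$. We work on the event that this holds in both strata,
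whose probability tends to $1/16$.

Fix a stratum and put $z_i=T_i-T_{(1)}$. The Lagrange condition gives
$1/\hat p_i=\sigma+\rho z_i$, and $\sigma>0$ because the subject with $z_i=0$
has positive weight. For the other subjects, $T_i/2\le z_i\le T_i$, and
$\hat p_iz_i=1/(\sigma/z_i+\rho)$ increases with $z_i$ while $1/z_i$ decreases.
Chebyshev's sum inequality over these subjects gives
\[
\sum\hat p_i\le\Big(\sum\hat p_iz_i\Big)\operatorname{ave}(1/z_i)
\le\{4+o_p(1)\}\sum\hat p_iT_i .
\]
Add the two strata and use the constraint on $T$. All subjects other than the
two minima have total weight at most $4E(T)+o_p(1)$. Since $T$ is a gamma
variable of mean $1/5$ conditioned to be less than $1$, we have $4E(T)<4/5$.
Consequently $\liminf P(\max\hat p_i\ge1/10)\ge1/16$, and
\[
\liminf_{N\to\infty}P(|\hat\theta_{\rm mr}-\theta|>1/10)\ge P(|\epsilon|>1)/16>0 .
\]
Thus $\hat\theta_{\rm mr}$ is not consistent. \qed

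\end{document}
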